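# Factorially large angles in equivariant quantum circuits for the traveling salesperson problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressivity theorems for variational quantum circuits show that good parameters exist, but seldom say where they are. Skolik et al. showed that their equivariant quantum circuit can construct the optimal tour of a slightly perturbed traveling salesperson instance with a single layer, provided that its angle $\gamma$ may be arbitrarily large. In this work, we ask how large it has to be. For $n$ uniformly random cities in the unit square, we prove that the smallest angle that yields a near-optimal tour is $(n!)^{5/4+o(1)}$. The angle therefore has a quarter more digits than are needed to write down an arbitrary tour. All smaller angles are suboptimal by a constant factor, even when tuned to the instance. For the exactly optimal tour, the exponent lies between $5/4$ and $3/2$. Fitting $m$ instances with one angle requires $(n!)^{5m/4+o(1)}$, and such an angle fails on new instances.

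## I. Introduction

A common way to justify an ansatz in quantum machine learning is to prove that it contains the desired solution. When the generators of a circuit have integer spectra, the angles live on a compact torus, and the only remaining issue is how to find them. When real-valued data enter the generators, the circuit is no longer periodic in its angles. An existence theorem may then refer to parameters far outside any region that an optimizer will visit.

The equivariant quantum circuit (EQC) of Skolik, Cattelan, Yarkoni, Bäck and Dunjko [1] is a model of this kind. It encodes a weighted graph in $ZZ$-rotations and builds a tour for the Traveling Salesperson Problem (TSP) one city at a time. At depth one it has two parameters, $\beta$ and $\gamma$. Using the ability of the sine function to fit rationally independent points [2], the authors of [1] show that these two parameters can produce the optimal tour once the edge weights receive a small random perturbation. They give no bound on $\gamma$. Subsequent numerical work searched the interval $\gamma\in(0,1.7)$ and found behavior close to that of the nearest-neighbor heuristic [3, 4]. It has remained unknown where on the $\gamma$-axis this heuristic gives way to the promised optimality.

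In this work, we answer this question for the uniform Euclidean instances on which the EQC is benchmarked. Near-optimal tours first appear at $\gamma=(n!)^{5/4+o(1)}$. This is much smaller than the value $e^{\Theta(n^2)}$ suggested by prescribing one phase per edge, as in [1]. It is also much larger than the total number of tours. The excess is caused by the edge weight in the EQC's observable, which at large angles biases the agent towards long edges.

## II. Results

### A. Tour construction at depth one

Let $x_1,\dots,x_n$ be independent uniform points in $[0,1]^2$, and let $d_{uv}=|x_u-x_v|$. Following [1], the circuit receives the weights
$$\varepsilon_{uv}=d_{uv}+\xi_{uv},$$
where the $\xi_{uv}$, one per edge, are independent and uniform on $(0,\rho]$. We take $\rho=n^{-c}$ for an arbitrary fixed $c\ge3$. Tour lengths are measured with $d$, and OPT denotes the optimal length. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

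The agent starts at city 1. From its current city $u$, it moves to the unvisited city $v$ with the largest Q-value. At depth one, this value is [1, 5]
$$Q(u,v)=\sin(\beta\pi)\,\varepsilon_{uv}\sin\theta_{uv}\prod_{w\ne u,v}\cos\theta_{vw},\qquad \theta_{uv}=\gamma\varepsilon_{uv}.\tag{1}$$
Other gate conventions rescale $\gamma$ by a constant, which does not affect our exponents. We exclude the settings in which $Q$ vanishes identically. We may then assume $\gamma>0$ and replace $\sin(\beta\pi)$ by its sign $\sigma$.

We call $\theta_{uv}$ the *phases* and the leading factors $\varepsilon_{uv}$ in (1) the *prefactors*. As observed in [3], whenever $C_v\neq0$,
$$Q(u,v)=\sigma\,\varepsilon_{uv}\tan\theta_{uv}\;C_v,\qquad C_v=\prod_{w\ne v}\cos\theta_{vw}.\tag{2}$$
We call $L_v=\log|C_v|$ the *level* of $v$.

**Definition 1 (Admitted and produced tours).** The Q-values *admit* a tour $T=(v_1=1,v_2,\dots,v_n)$ if $Q(v_i,v_{i+1})\ge Q(v_i,v_j)$ for all $j>i+1$. They *produce* $T$ if all these inequalities are strict.

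Our lower bounds concern admitted tours and our upper bounds concern produced tours, so both hold for every tie-breaking rule.

### B. Size of the angle

**Theorem 1 (First near-optimal angle).** *There is an absolute constant $\alpha_0>0$ such that for all fixed $\delta>0$ and $K\ge1$, the following hold w.h.p. for both signs $\sigma$.*

1. *No $\gamma\le(n!)^{5/4-\delta}$ admits a tour of length at most $(1+\alpha_0)\mathrm{OPT}$. If in addition $\gamma\ge n^{c+2}$, it admits no tour of length at most $K\cdot\mathrm{OPT}$.*
2. *Some $\gamma\le(n!)^{5/4+\delta}$ produces a tour of length $(1+O(n^{-1/4}))\mathrm{OPT}$.*
3. *Some $\gamma\le(n!)^{3/2+\delta}$ produces the optimal tour.*

*In particular, for every fixed $0<\alpha\le\alpha_0$, the smallest angle with approximation ratio at most $1+\alpha$ is $(n!)^{5/4+o(1)}$.*

Before the proof, we explain the exponent informally. At large angles the phases are nearly independent and uniform, so the levels spread over a range of order $\sqrt n$. To follow a short tour, the agent needs three coincidences at almost every step.

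- The next city must have nearly the same level as the current one. This has probability about $n^{-1/2}$.
- It must beat about $\sqrt n$ rivals of similar level, which costs another factor $n^{-1/2}$.
- It lies at distance about $n^{-1/2}$, whereas most of any $\sqrt n$ cities lie at distance $n^{-1/4}$ or more. Overcoming their larger prefactors costs a factor $n^{-1/4}$.

### C. Analysis of random phases

Let $\mathbb P_*$ be the law under which the phases are independent and uniform modulo $2\pi$. In the next two lemmas, phases and prefactors are treated as separate variables. We call a set of cities *typical* if it has properties (G1)–(G4) of Section IV B, which hold w.h.p. The proofs of the three lemmas and of Theorem 3 are given in the Supplementary discussion.

**Lemma 1 (Short tours are rare).** *Fix $K$ and $0<\eta<1/100$, and let $h=e^{-\log^4n}$. Let $T$ be a tour of length at most $K\sqrt n$ on typical cities. Let $\mathcal B_T$ consist of the phase vectors within sup-distance $h$ of one that admits $T$, for some $\sigma$ and some prefactors in $[d_{uv},2d_{uv}]$. For large $n$,*
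$$\mathbb P_*(\mathcal B_T)\le n^{-(5/4-7\eta)n}.$$

The matching lower bound needs no geometry. Define the *spread* of a tour as
$$\Lambda(T)=\frac1n\sum_{i=2}^{n-1}\frac{\max\{d_{v_iv_j}:\ i<j\le \min(n,\,i+\sqrt n\log^2n)\}}{d_{v_iv_{i+1}}}.$$
A *grid set* is a union of cubes of the grid of side $2\pi n^{-9}$ on the torus of phases.

**Lemma 2 (Probability of a prescribed tour).** *Fix $0<\delta<1$ and $\sigma$. For large $n$, any weights $d_{uv}\in[n^{-2},2]$ and any tour $T$, there is a grid set $\mathcal A_T$ with*
$$\mathbb P_*(\mathcal A_T)\ge\big(n^{1+\delta}\Lambda(T)\big)^{-n}e^{-O(n)}$$
*whose elements produce $T$ for all prefactors in $[d_{uv},2d_{uv}]$.*

The next lemma converts a probability into a bound on the angle.

**Lemma 3 (First visit to a grid set).** *Fix any $O(n^2)$ weights $d_e$ and a grid set $\mathcal A$ of measure $p>0$ in the corresponding torus. Let $H=\lceil e^{n\sqrt{\log n}}\rceil$. With probability $1-O(H^{-1/2})$ over $\xi$, some positive integer $\gamma\le H^5p^{-1}\log(e/p)$ satisfies $(\gamma\varepsilon_e)_e\in\mathcal A$.*

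Lemma 2, applied with $\delta/2$, and Lemma 3 give a quantitative form of the expressivity theorem of [1].

**Theorem 2 (Angle for an arbitrary tour).** *Fix $0<\delta<1$ and $\sigma$. For any weights $d_{uv}\in[n^{-2},2]$ and any tour $T$, with probability $1-e^{-\omega(n)}$ over $\xi$, some integer $\gamma\le(n^{1+\delta}\Lambda(T))^n$ produces $T$. In particular, an angle with $O(n\log n)$ bits suffices.*

For angles of polynomial size, the perturbation is too small to randomize the phases. This range needs a separate, geometric argument.

**Theorem 3 (Polynomial angles are suboptimal).** *There is an absolute constant $\alpha_0>0$ such that for every fixed $B$, w.h.p. no $\sigma$ and $\gamma\in(0,n^B]$ admit a tour of length at most $(1+\alpha_0)\mathrm{OPT}$. This also holds with $\xi=0$.*

*Proof of Theorem 1.* Theorem 3 covers $\gamma\le n^{c+2}$. For the remaining claims, condition on typical cities.

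If $\gamma\ge n^{c+2}$, each $\gamma\varepsilon_e$ is uniform on an interval of length at least $n^2$. The joint density of the phases relative to $\mathbb P_*$ is then at most $(1+2\pi/n^2)^{n^2/2}\le e^\pi$. Cover $[n^{c+2},(n!)^{5/4-\delta}]$ by a grid of spacing $h/2$. If some angle in this interval admits $T$, the phases at the nearest grid angle lie in $\mathcal B_T$. By (G1) and (G4), only $e^{O(n)}$ tours have length $O(\mathrm{OPT})$. Lemma 1 bounds the probability that any of them is admitted by
$$h^{-1}(n!)^{5/4-\delta}\,e^{O(n)}\,n^{-(5/4-7\eta)n}.$$
This tends to zero when $7\eta<\delta$, which proves claim 1.

For claim 2 we use Karp's dissection [6]. Divide the square into $\lceil n^{1/4}\rceil^2$ equal cells. Optimal tours of the individual cells have total length at most $\mathrm{OPT}+O(n^{1/4})$. Join them in snake order and move city 1 to the front, at an additional cost of $O(n^{1/4})$. By (G3), any $\sqrt n\log^2n+1$ consecutive cities after the first lie in $O(\log^2n)$ consecutive cells. Their diameter is therefore $O(n^{-1/4}\log^2n)$, and (G2) gives $\Lambda(T)=O(n^{1/4}\log^3n)$. The claim follows from Theorem 2 and $n^n=(n!)^{1+o(1)}$.

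Finally, (G2) gives $\Lambda(T)=O(\sqrt n\log n)$ for every tour, which proves claim 3. A union bound over the $e^{O(n)}$ short tours gives the same conclusion for the tour that is optimal for the perturbed weights. ∎

### D. Training sets and unperturbed instances

The authors of [1] leave open whether one parameter setting can serve several instances at once. For near-optimal tours it can, and the numbers of digits add up.

**Corollary 1 (Several instances).** *Fix $m$ and $0<\alpha\le\alpha_0$. For $m$ independent instances, w.h.p. the smallest angle with approximation ratio at most $1+\alpha$ on all of them is $(n!)^{5m/4+o(1)}$. Any angle chosen from these instances to have this property has, w.h.p., a ratio above every fixed $K$ on a new independent instance.*

*Proof.* Theorem 3 excludes $\gamma\le n^{c+2}$. At each larger grid angle the instances are independent, so the probability per grid angle in the proof of claim 1 is raised to the power $m$. For the upper bound, apply Lemma 3 to the product of the $m$ grid sets used for claim 2. The last statement is the bound for a single angle $\gamma\ge n^{c+2}$. ∎

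Without the perturbation, the same exponent governs the frequency of good angles.

**Corollary 2 (Exact distances).** *Let $\xi=0$ and fix $K>1$ and $\sigma$. W.h.p., the angles that produce a tour of length at most $K\cdot\mathrm{OPT}$ have density $(n!)^{-5/4+o(1)}$ in $(0,\infty)$. A uniformly random tour is this short with the larger probability $(n!)^{-1+o(1)}$.*

*Proof.* The distances are almost surely rationally independent (Section IV B), and ties occur on a closed $\mathbb P_*$-null set. By the Kronecker–Weyl theorem, the density equals the corresponding $\mathbb P_*$-probability. Lemma 1 and (G4) bound it from above. Lemma 2, applied to the dissection tour, bounds it from below. The second statement follows from (G1) and (G4). ∎

## III. Discussion

Our results separate the expressivity of the depth-one EQC from its performance as a heuristic. Small angles may give reasonable tours, but even tuning them to each instance does not give near-optimal ones. Near-optimality arrives only when the angle has enough digits to store a tour, and Corollary 1 shows that what is stored does not generalize.

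The circuit is also an inefficient way to store a tour. If the prefactor were removed from (1), equivariance would give every tour the same probability $1/(n-1)!$ under $\mathbb P_*$. When all Q-values are negative, as happens at small angles with $\sigma=-1$, the prefactor favors nearby cities. Once both signs occur, the largest Q-value is positive and the same prefactor favors distant cities. This reversal accounts for the additional factor $(n!)^{1/4}$.

We have not determined the exponent for the exactly optimal tour. By Theorem 2, it equals $5/4$ if that tour has spread $n^{1/4+o(1)}$, as the dissection tour does. For unperturbed weights, we obtain the density of good angles and a superpolynomial lower bound on the first near-optimal one, but not its precise location. The constant $\alpha_0$ from our proof is very small, and all statements are asymptotic. They concern the ansatz as defined in [1], without the arctangent rescaling of weights used in implementations [3].

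## IV. Methods

### A. Large parameters in quantum and classical models

The ability of $\sin(\omega x)$ to fit almost every finite sample [2] is a consequence of Kronecker's theorem. Effective forms of that theorem bound the frequency needed to approximate a full vector of target phases [8], and they have been used to trade network size against parameter magnitude [9]. Our target is a combinatorial output that many phase vectors share, so the main task is to find the volume of that set. The loss of periodicity in $\gamma$ is also familiar from the quantum approximate optimization algorithm on weighted graphs, where it motivates rescaling rules for transferring angles [10].

The closest works on the EQC are those of Teo, Lee and Lau. In [3] they derive the factorization (2) and show that the ordering of Q-values becomes unstable once a phase passes $\pi/2$. In [4] they compare the model numerically with randomized nearest-neighbor rules. To our knowledge, neither a bound on the optimality-achieving angle nor a proof of average-case suboptimality was previously available.

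The proof of Theorem 3 follows a strategy of Frieze and Pegden [7], who obtain suboptimality of scale-free heuristics, including nearest neighbor, from linearly many isolated copies of a fixed configuration. Their theorem does not apply directly here, because $C_v$ depends on all cities and $\gamma$ may be chosen after seeing the instance. We deal with this through a configuration that defeats every affine bias at once, and through equidistribution of the signs of the $C_v$.

### B. Random Euclidean instances

The following properties hold w.h.p.

- **(G1)** $\mathrm{OPT}=\Theta(\sqrt n)$.
- **(G2)** All distances are at least $n^{-2}$, and $\sum_v1/\min_{w\ne v}d_{vw}\le n^{3/2}\log n$.
- **(G3)** Every disc of radius $r\ge n^{-1/3}$ contains $O(nr^2)$ cities. Every cell of the $\lceil n^{1/4}\rceil\times\lceil n^{1/4}\rceil$ grid contains at least $\sqrt n/2$ cities.
- **(G4)** For every $K$, at most $e^{(K+2)n}$ tours have length at most $K\sqrt n$.

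Property (G1) is from [11]. Property (G2) follows from $\mathbb P(\min_wd_{vw}\le r)\le\pi nr^2$ and Markov's inequality, and (G3) follows from Chernoff bounds on grid cells. For (G4), drop the closing edge and integrate over the cities in reverse tour order. This gives
$$\mathbb E\sum_Te^{-\sqrt n\,\mathrm{length}(T)}\le(n-1)!\,(2\pi/n)^{n-1}\le(2\pi)^n,$$
and Markov's inequality applies because $2\pi<e^2$.

The distances are also almost surely rationally independent. A nontrivial integer combination of them is analytic on the connected space of configurations of distinct points. It is not identically zero, because only the term $d_{uv}$ fails to be differentiable as $x_u$ passes through $x_v$.

### C. Probabilistic tools

For uniform $\theta$, the variable $\log|\cos\theta|$ has mean $-\log2$ and exponential tails. Under $\mathbb P_*$, each level therefore has mean $\mu=-(n-1)\log2$ and variance $O(n)$. By the Berry–Esseen theorem, a sum $S_m$ of $m$ independent copies satisfies
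$$\mathbb P(S_m\in I)=O(|I|/\sqrt m)\quad\text{for every interval with }|I|\ge1.\tag{3}$$

We use the Erdős–Turán–Koksma inequality [12] in the following form. For a probability measure $\nu$ on the two-dimensional torus and an integer $H\geq 1$, the measure of any axis-parallel box differs from its normalized area by
$$O\Big(H^{-1}+\sum_{a\in\mathbb Z^2,\ 0<\|a\|_\infty\le H}|\hat\nu(a)|\Big).\tag{4}$$

## Supplementary discussion

### A. Proof that short tours are rare

*Proof of Lemma 1.* Set
$$R=n^{1/2+\eta},\quad k=\lceil n^{1/2-2\eta}\rceil,\quad r=n^{-1/4-2\eta},\quad\tau=n^{1/2-3\eta},\quad m=\lceil n/\log n\rceil.$$
Call an event *negligible* if its $\mathbb P_*$-probability is $e^{-\omega(n\log n)}$. A union of $e^{O(n\log n)}$ uniformly negligible events is negligible.

**Step 1: almost all cities are regular.** Call $v$ *regular* if $|L_v-\mu|\le R$ and $|\cos\theta_{vw}|\ge e^{-\log^3n}$ for all $w$. The probability that $m$ edges violate the cosine bound is at most $(n^2e^{-\log^3n})^m$, which is negligible.

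If $m$ cities violate the level bound, then $\sum_v a_v(L_v-\mu)\ge mR$ for some $a\in\{0,\pm1\}^n$ with $m$ nonzero entries. For fixed $a$, the left side is a sum of at most $mn$ independent centered copies of $\log|\cos\theta|$, with coefficients in $[-2,2]$. Bernstein's inequality bounds the probability by $\exp(-\Omega(mn^{2\eta}))$. Outside a negligible event, therefore, at most $3m$ cities are irregular.

**Step 2: almost every step has a strong rival.** Let $W_i$ consist of the $k$ regular cities of highest level among $v_{i+2},\dots,v_n$, and let $M_i$ be the lowest level in $W_i$. These are defined for an initial segment of $n-O(m)$ indices. The sequence $M_i$ is nonincreasing and lies in $[\mu-R,\mu+R]$.

Call $i$ *contested* if some $w\in W_i$ satisfies
$$d_{v_iw}\ge r\quad\text{and}\quad\sigma\,\mathrm{sgn}(C_w)\tan\theta_{v_iw}\ge\tau.$$
The sets $W_i$ and the signs depend on the phases, so we take a union bound over them. They are determined by $\sigma$, the set of regular cities, the order of the levels and the signs of the $C_w$. These data take at most $2\cdot4^nn!$ values.

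Fix a value in advance and use it to define the sets and signs. The events that different indices are contested are then independent, because index $i$ involves only edges from $v_i$ to later cities. By (G3), at least $k/2$ members of $W_i$ lie at distance at least $r$ from $v_i$. Each satisfies the tangent condition with probability at least $1/(4\tau)$. So $i$ is uncontested with probability at most $e^{-n^\eta/8}$, and $m$ indices are uncontested with probability at most $2^ne^{-mn^\eta/8}$. This remains negligible after the union bound.

**Step 3: consequences for the tour.** Let $\theta\in\mathcal B_T$ avoid the negligible events above, and let $\theta'$ be a phase vector within distance $h$ that admits $T$. For regular $v$, passing from $\theta$ to $\theta'$ multiplies $C_v$ by $1+o(1)$ and changes each $\tan\theta_{uv}$ by $o(1)$.

For all but $O(m)$ indices $i$, the index is contested, $v_{i+1}$ is regular, and $d_{v_iv_{i+1}}\le n^{-1/2}\log n$. Comparing $v_{i+1}$ with its rival through (2) gives
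$$3\,d_{v_iv_{i+1}}\big(1+|\tan\theta_{v_iv_{i+1}}|\big)\,e^{L_{v_{i+1}}}\ge r\tau\,e^{M_i}.\tag{5}$$
Regularity bounds the tangent by $e^{\log^3n}$, so (5) implies $L_{v_{i+1}}\ge M_i-2\log^3n$.

In the other direction, suppose that $v_{i+1}$ is regular and $L_{v_{i+1}}>M_i+1$. Choose an integer $y$ with $M_i<y\le L_{v_{i+1}}$. Then $v_{i+1}$ is among the last $k$ regular cities of $T$ with level at least $y$. This accounts for at most $k(2R+1)=o(m)$ indices. Moreover, $M_{i-1}-M_i>1$ for at most $2R$ indices.

Combining these bounds with (5), all but $O(m)$ indices $i\in[2,n-m]$ satisfy
$$|\tan\theta_{v_iv_{i+1}}|\ge n^{3/4-6\eta}\quad\text{and}\quad|L_{v_i}-L_{v_{i-1}}|\le3\log^3n.\tag{6}$$

**Step 4: the probability of (6).** Fix the set of these indices, in at most $2^n$ ways. Reveal the phases in rounds, with round $i$ revealing the edges from $v_i$ to later cities. The level $L_{v_{i-1}}$ is known before round $i$.

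In that round, reveal $\theta_{v_iv_{i+1}}$ first. It satisfies the first condition of (6) with probability at most $n^{-3/4+6\eta}$. The level $L_{v_i}$ then still contains at least $m-1$ unrevealed terms. By (3), the second condition has conditional probability at most $n^{-1/2+o(1)}$. Hence
$$\mathbb P_*(\mathcal B_T)\le2^n\,n^{-(5/4-6\eta-o(1))(n-O(m))}+e^{-\omega(n\log n)},$$
which proves the lemma. ∎

### B. Proof of the lower bound on the probability of a tour

*Proof of Lemma 2.* Write $|\cos\theta_e|=\sin\phi_e$ with $\phi_e\in[0,\pi/2]$. Under $\mathbb P_*$, the $\phi_e$ are uniform, the signs of $\sin\theta_e$ and $\cos\theta_e$ are fair, and all of these variables are independent. The levels depend only on $\phi$. Note that $1/2\le\Lambda(T)\le2n^2$.

**Step 1: ordering the levels.** For a large constant $A$, let $S$ be the event that

- (a) $n^{-3}\le\phi_e\le\pi/2-n^{-3}$ for all $e$;
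- (b) $\sum_v|L_v-\mu|\le An^{3/2}$;
- (c) for each integer $j$, the number $n_j$ of cities with $\lfloor L_v\rfloor=j$ is at most $A\sqrt n$.

Condition (a) fails with probability $O(1/n)$, and (b) with probability $O(1/A)$. For (c), take $s=\lceil A\sqrt n\rceil$ cities and condition on the edges among them. Their levels are then independent, so (3) gives
$$\mathbb P_*(n_j\ge s)\le\binom ns\big(O(n^{-1/2})\big)^s\le2^{-s}.$$
Under (a), only $O(n\log n)$ values of $j$ are possible. Thus $\mathbb P_*(S)\ge1/2$.

Let $S'$ be the part of $S$ on which $\lfloor L_{v_1}\rfloor\ge\dots\ge\lfloor L_{v_n}\rfloor$. Both $S$ and $\mathbb P_*$ are invariant under relabeling the cities, so
$$\mathbb P_*(S')=\mathbb E_*\Big[\mathbf 1_S\,\frac{\prod_jn_j!}{n!}\Big].$$
For every probability distribution $q$ on $\mathbb Z$, the multinomial theorem gives $\prod_jn_j!/n!\ge\prod_jq_j^{n_j}$. Taking $q_j\propto e^{-|j-\mu|/\sqrt n}$ and using (b), we obtain
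$$\mathbb P_*(S')\ge n^{-n/2}e^{-O(n)}.\tag{7}$$
On $S'$, condition (c) implies
$$L_{v_j}-L_{v_{i+1}}\le2-\frac{j-i}{A\sqrt n}\qquad(j>i).\tag{8}$$

**Step 2: limiting the rivals.** Let $\kappa=n^{-1/2-\delta}/\Lambda(T)$. For $i\ge2$ and $j\ge i+2$, call $(i,j)$ a *threat* if
$$\phi_{v_iv_j}\le p_{ij}:=150\,\kappa\,\frac{d_{v_iv_j}}{d_{v_iv_{i+1}}}\,e^{-(j-i)/(A\sqrt n)}.$$
Pairs with $j-i>\sqrt n\log^2n$ contribute $o(1)$ to $\sum p_{ij}$. The others contribute $O(\kappa\,n^{3/2}\Lambda(T))=O(n^{1-\delta})$.

Threats are independent under $\mathbb P_*$. The probability of at least $t=\lceil n/\delta\rceil$ threats is therefore at most $(e\sum p_{ij}/t)^t\le n^{-n}e^{O(n)}$, which is much smaller than (7). So the part $S''$ of $S'$ with fewer than $t$ threats still has probability at least $n^{-n/2}e^{-O(n)}$.

**Step 3: strengthening the tour edges.** Apply to $S''$ the map that multiplies $\phi_e$ by $\kappa$ on the $n$ edges of the closed tour. Its image has probability $\kappa^n\mathbb P_*(S'')$.

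Every city meets two tour edges, and $1\le\sin(\kappa\phi)/(\kappa\sin\phi)\le\pi/2$. So each $|C_v|$ is multiplied by a number in $[\kappa^2,\kappa^2\pi^2/4]$. Tour edges now have $|\tan\theta_e|\ge1/(2\kappa)$, while all other edges have $|\tan\theta_e|\le1/\phi_e$. With prefactors $d_{uv}$, equations (2) and (8) give, for $i\geq2$ and $j\geq i+2$,
$$\frac{|Q(v_i,v_j)|}{|Q(v_i,v_{i+1})|}\le\frac{\pi^2e^2}{2}\cdot\frac{p_{ij}}{150\,\phi_{v_iv_j}}.$$
This is less than $1/4$ unless $(i,j)$ is a threat.

**Step 4: choosing the signs.** Given all cosines, the signs of $Q(v_i,v_j)$ for $i<j$ are independent and fair, since each contains the sine of a different phase. Require every $Q(v_i,v_{i+1})$ to be positive. Require $Q(v_i,v_j)$ to be negative for all threats and for all pairs with $i=1$, $j\ge3$. This has conditional probability at least $2^{-2n-t}$. The resulting set of phases produces $T$ and has probability at least $n^{-n/2}\kappa^ne^{-O(n)}$, as required.

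On this set, all sines and cosines have modulus at least $n^{-7}$. Moving every phase by at most $2\pi n^{-9}$ therefore multiplies each Q-value by $1+o(1)$. Changing the prefactors within $[d_{uv},2d_{uv}]$ changes ratios by a factor of at most two. So $T$ is still produced, and we let $\mathcal A_T$ be the union of the grid cubes that meet the set. ∎

### C. Proof of the bound on the first visit

*Proof of Lemma 3.* Let $N=\lceil H/p\rceil$, let $g_1,\dots,g_N$ be the first $N$ primes above $H$, and set $\gamma_i=H^3g_i$. Chebyshev's prime estimate gives $g_i=O(N\log N)$, so all $\gamma_i$ obey the stated bound.

Let $i\ne j$, and let $(a,b)\ne(0,0)$ be integers with $|a|,|b|\le H$. Then $ag_i+bg_j\ne0$, and hence
$$\big|\mathbb E\,e^{\mathrm i(a\gamma_i+b\gamma_j)\varepsilon_e}\big|\le\frac{2}{\rho H^3}.$$
By (4), the pair $(\gamma_i\varepsilon_e,\gamma_j\varepsilon_e)$ falls in any given grid square with probability $n^{-18}(1+O(n^{18+c}/H))$.

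The edges are independent. Multiplying over edges and summing over cubes, the phases at $\gamma_i$ lie in $\mathcal A$ with probability $p(1+O(H^{-1/2}))$. The phases at $\gamma_i$ and $\gamma_j$ both do so with probability $p^2(1+O(H^{-1/2}))$. By Chebyshev's inequality, the probability that no $\gamma_i$ succeeds is $O(1/(Np)+H^{-1/2})=O(H^{-1/2})$. ∎

### D. Proof that polynomial angles are suboptimal

A *route* through a finite planar set is an ordering of its points, cut into one or two paths. Its length is the total length of the paths. A route is *tight* if no shorter route has the same number of paths with the same first and last points. It is *greedy for* $f$ if every step $u\to v$ within a path satisfies $f(u,v)\ge f(u,w)$ for all $w$ after $v$ in the ordering.

We first construct a set on which no affinely biased distance rule gives a tight route.

**Lemma 4 (A configuration that defeats affine biases).** *There are $\zeta>0$ and a set $G$ of $\ell=8000$ points in the disc of radius $2$, with rationally independent distances, that have the following property. If $a\in\mathbb R^2$, $\sigma=\pm1$ and*
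$$\big|f(u,v)-2\log|u-v|-a\cdot v\big|\le\zeta(1+|a|)\quad\text{for all }u\neq v\in G,$$
*then no tight route through $G$ is greedy for $\sigma f$.*

*Proof.* Let $P$ consist of the row $(0,0.1),(1,0),(-2,0),(7,0)$ and its mirror image in the horizontal line at height $5000$. Place a translate of $tP$, called a *site*, at each 1000th root of unity. Move each point by at most $t^2$ to make the distances rationally independent. Set $\zeta=t$. In this proof, $o(1)$ refers to $t\to0$.

A tight route has length at most $2\pi+4+o(1)<10.3$. Indeed, one path can go around the circle and then jump to its last point, while the other uses at most one edge.

Suppose first that $|a|\le t^{-1/2}$. Different sites are more than $0.006$ apart, so a tight route has fewer than $1800$ steps between sites. It therefore consists of fewer than $2000$ runs within sites, and some site is traversed in a single run. This run is a shortest path through the site between its endpoints. Within the site, $f(u,v)=2\log|u-v|+\text{const}+o(1)$.

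- If $\sigma=+1$, a greedy run alternates between the two rows. It crosses seven times where one crossing suffices.
- If $\sigma=-1$, a greedy run finishes one row and then enters the other at its protruding point, which is the nearest. It visits the abscissae $0,1,-2,7$ in this order, with length about $13t$. The order $0,-2,1,7$ has length about $11t$.

Both cases contradict tightness.

Now suppose that $|a|>t^{-1/2}$, and put $\hat a=\sigma a/|a|$. Then $\sigma f(u,v)/|a|=\hat a\cdot v+o(1)$. Each of the ten slabs
$$\{y:\ j/10\le\hat a\cdot y\le j/10+1/20\},\qquad-5\le j\le4,$$
contains a whole site on each side of the circle. From each of these sites choose a point that does not begin a path. A greedy route visits the twenty chosen points slab by slab. The two points in a slab are more than $1.7$ apart, and the cut between the paths separates at most one such pair. So the route has length at least $9\cdot1.7>10.3$ and is not tight. ∎

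The next lemma will show that the signs of the $C_v$ are nearly independent.

**Lemma 5 (Sign changes).** *Fix $m$ and $b>0$. Let $\gamma\ge2$ and $\xi_1,\dots,\xi_m\in[0,\rho]$, and let $y_1,\dots,y_m\in[0,0.05]^2$ have mutual distances at least $b/\sqrt n$. Then*
$$x\mapsto\prod_{j=1}^m\cos\big(\gamma(|x-y_j|+\xi_j)\big)$$
*takes each sign on a subset of the unit square of area $\Omega(n^{-1/2})$. The constant depends only on $m$ and $b$.*

*Proof.* Use polar coordinates $(r,\psi)$ about $y_1$ with $\psi\in[0,\pi/2]$. Points with $r\le0.95$ lie in the unit square. The first factor changes sign at $\Omega(\gamma)$ radii in $[0.2,0.9]$, spaced $\pi/\gamma$ apart. Fix one such radius $r$. Let $\Delta=b'\min(1/\gamma,n^{-1/2})$ for a small constant $b'$.

For $j\ge2$, let $y_j$ have coordinates $(D_j,\psi_j)$ and put $g_j(\psi)=|x-y_j|$. Then
$$|g_j'(\psi)|=\frac{rD_j|\sin(\psi-\psi_j)|}{g_j(\psi)}\ge\tfrac12D_j|\sin(\psi-\psi_j)|.$$
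Discard the angles with $|\sin(\psi-\psi_j)|<1/(10m)$, which have measure at most $\pi/(10m)$. At most two intervals remain. On each of them, $g_j$ is monotone with slope at least $D_j/(20m)$ in modulus.

The range of $g_j$ has length at most $2D_j$, so it comes within $\Delta$ of at most $\gamma D_j+2$ radii at which the $j$th factor vanishes. Discard the angles at which it does. They have measure $O(m\Delta(\gamma+1/D_j))$.

For small $b'$, at least half of the angles survive for all $j$. At such an angle, only the first factor changes sign on the radial segment $[r-\Delta,r+\Delta]$. Summing over the radii, each sign occurs on an area $\Omega(\gamma\Delta)=\Omega(n^{-1/2})$. ∎

*Proof of Theorem 3.* We find linearly many copies of $G$ among the cities and show that every admitted tour can be shortened at a constant fraction of them.

**Step 1: copies.** Let $\lambda>0$ be a sufficiently small constant, depending only on $G$ and $\zeta$. Tile the plane by boxes of side $n^{-1/2}$. In each box, use coordinates with origin at its center and unit length $\lambda/\sqrt n$. The box *holds a copy* if it contains exactly $\ell$ cities, one within $\lambda$ of each point of $G$ in these coordinates. We identify these cities with the points of $G$.

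For a box inside the unit square, this event has probability bounded away from zero. Moving one city changes the number of copies by at most two. By the bounded differences inequality, there is a constant $c_0>0$ such that w.h.p. each of the regions
$$Z_0=[0.47,0.53]^2,\qquad Z_1=[0,0.05]^2$$
contains at least $c_0n$ boxes that hold copies. We ignore the copy containing city 1, if there is one.

**Step 2: wasteful copies.** The *passes* of a tour through a copy are its maximal runs of consecutive cities in that copy. Call the copy *wasteful* if there are at least three passes, or if the passes form a route through $G$ that is not tight. We claim that a tour with $N$ wasteful copies has length at least $\mathrm{OPT}+\Omega(N/\sqrt n)$.

If the passes form a route that is not tight, replace it by a tight route with the same endpoints. For small $\lambda$, this saves $\Omega(n^{-1/2})$.

If there are at least three passes, consider three edges that enter the copy. Two of them, $a\to g$ and $a'\to g'$, have tails that subtend an angle of at most $120^\circ$ at the center $o$ of the box. The distances $r=|a-o|$ and $r'=|a'-o|$ are at least $1/(2\sqrt n)$, and
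$$|a-a'|\le\sqrt{r^2+r'^2+rr'}\le r+r'-\tfrac14\min(r,r').$$
Replacing the two edges by $aa'$ and $gg'$ gives a tour and saves at least $(1/8-12\lambda)/\sqrt n$.

Tightness does not depend on the direction or order of the paths. Each modification therefore affects the status of at most one other copy, namely one that contains both $a$ and $a'$. We can make at least $N/2$ modifications in succession, which proves the claim. By (G1), it remains to find $\Omega(n)$ wasteful copies for every admitted tour, with a constant independent of $B$ and $c$.

**Step 3: angles $0<\gamma\le2$.** Every phase at a city in $Z_0$ is less than $1.5<\pi/2$. The function
$$\Phi(x)=\sum_w\log\cos(\gamma|x-x_w|)$$
is smooth on $Z_0$, because $\log\cos$ is even and analytic. Its Hessian is $O(n)$, uniformly in $\gamma$, and $L_v=\Phi(x_v)+O(n\rho)$ for cities in $Z_0$.

Within a copy, $\varepsilon_{uv}\tan\theta_{uv}=\gamma d_{uv}^2(1+o(1))$. Expand $\Phi$ about the center $o$ and put $a=\lambda\nabla\Phi(o)/\sqrt n$. With $u,v$ regarded as points of $G$, equation (2) gives
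$$\log\big(\sigma Q(u,v)\big)=\text{const}+2\log|u-v|+a\cdot v+O\big(\lambda(1+|a|)\big),$$
where the implied constant depends only on $G$. If an admitted tour makes at most two passes, they form a route that is greedy for $Q$. By Lemma 4, this route is not tight. So every copy in $Z_0$ is wasteful.

**Step 4: a fixed angle $\gamma\ge2$.** Let $s_v=\mathrm{sgn}\,C_v$. A route that is greedy for $Q$ is also greedy for
$$\mathrm{sgn}\,Q(u,v)=\sigma\,\mathrm{sgn}(\tan\theta_{uv})\,s_v.$$
Given $\sigma$ and the phases inside a copy, call a pattern $s\in\{\pm1\}^\ell$ *compatible* if some tight route is greedy for this sign function.

By rational independence, a tight route is determined by its endpoints, so there are at most $2\ell^4$ tight routes. Fix one of them. A pattern for which it is greedy is determined by the signs at the first points of the paths and by the position of the first negative step, if there is one. Indeed, each earlier step is positive, which fixes the sign at its destination. At the first negative step all remaining points have negative Q-values, which fixes their signs. Hence at most $8\ell^5\le2^{\ell-1}$ patterns are compatible.

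Next, fix a bounded number of boxes in $Z_1$. Condition on $\xi$ and on the identities and positions of the cities in these boxes, and suppose that all of the boxes hold copies. The other cities are independent and uniform outside the boxes, whose total area is $O(1/n)$.

Let $J$ be a nonempty set of cities from these copies. Up to a fixed sign, $\prod_{v\in J}s_v$ is a product of independent signs, one for each outside city. By Lemma 5, each has expectation of modulus at most $1-\Omega(n^{-1/2})$. All nontrivial Fourier coefficients of the joint sign pattern are therefore $e^{-\Omega(\sqrt n)}$. So the pattern is within total variation distance $e^{-\Omega(\sqrt n)}$ of uniform.

For a box $z\subset Z_1$ that holds a copy, let $Y_z$ be the indicator that its pattern is compatible, minus the fraction of all patterns that are compatible. For other boxes let $Y_z=0$. Fix an integer $k$ and expand $(\sum_zY_z)^{2k}$. A monomial in which some box occurs exactly once has expectation at most $e^{-\Omega(\sqrt n)}$ in modulus, and there are $O(n^k)$ other monomials. By Markov's inequality,
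$$\mathbb P\Big(\sum_zY_z\ge c_0n/4\Big)=O(n^{-k}),\tag{9}$$
uniformly in $\gamma\ge2$. Outside this event, and given the count from Step 1, at least $c_0n/4$ copies in $Z_1$ have incompatible patterns. These copies are wasteful for every admitted tour.

**Step 5: all angles in $[2,n^B]$.** Call the numbers $j\pi/(2\varepsilon_e)$, $j\ge1$, the *critical angles* of the edge $e$. For distinct edges $e$ and $e'$, the weight $\varepsilon_e$ has bounded density conditional on $\varepsilon_{e'}$, since $e$ has an endpoint outside $e'$. There are $O(n^{2B+4})$ relevant pairs of critical angles. A union bound shows that w.h.p. any two critical angles in $[1,n^B+1]$ that belong to different edges are more than $n^{-2B-5}$ apart.

Apply (9), with $k>3B+5$, to both signs $\sigma$ and to all points of a grid of spacing $n^{-2B-5}$ in $[2,n^B]$. The closed interval between any $\gamma$ and its nearest grid point contains critical angles of at most one edge. So the function $\mathrm{sgn}\,Q$ is the same at both angles on all but at most two copies. W.h.p., every tour admitted by any $\gamma\in[2,n^B]$ therefore has at least $c_0n/4-O(1)$ wasteful copies. Together with Steps 2 and 3, this proves the theorem. The argument is unchanged when $\xi=0$. ∎
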